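# Learning a Prior from Short Tasks: The Minimax Rate for VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *prior estimation*, the targets of $T$ classification tasks are drawn from an unknown prior on a class of VC dimension $d$. Each target is seen only through $m$ random labeled examples. Yang, Hanneke and Carbonell showed that $m=d$ suffices for consistency, and asked for the optimal rate when the prior has an $\alpha$-Hölder density. We prove that the minimax total variation risk is $T^{-\alpha/(2\alpha+3d)+o(1)}$, so neither of the known bounds is tight. We also show that the optimal rate from a total budget of $N$ examples is $N^{-\alpha/(2\alpha+d+1)}$. The main tool is a nearly optimal bound on the coefficients needed to express the members of a VC class through conjunctions of $d$ labels.

## 1 Introduction

A Bayesian learner starts from a prior over target concepts. When many related tasks are available, the prior can itself be learned (Baxter, 1997). This is density estimation on a space of classifiers, with one complication: the classifiers are never observed. A task with a handful of labels does not even locate its target approximately.

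We use the model of Yang, Hanneke and Carbonell (2013, 2018). Let $D$ be a distribution on $\mathcal X$, and let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. The targets are
$$h_1,\dots,h_T\overset{iid}{\sim}\pi .$$
The data from task $t$ are
$$(X_{t1},h_t(X_{t1})),\dots,(X_{tm},h_t(X_{tm})),$$
where the $X_{ti}$ are independent draws from $D$, independent of the targets. The prior has a density $f$ with respect to a reference probability measure $\pi_0$, and $f$ is $(L,\alpha)$-Hölder for the distance $\rho(h,g)=D\{x:h(x)\ne g(x)\}$. The minimax risk is
$$R(T,m)=\sup_{\mathcal X,D,\mathcal H,\pi_0}\ \inf_{\hat\pi}\ \sup_f\ \mathbb E\|\hat\pi-\pi\|_{TV}.$$
Total variation is the relevant loss for transfer, since it controls the change in the expected bounded loss of every procedure on a new task.

Yang et al. (2018) gave the bounds
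$$c\,T^{-\frac{\alpha}{2\alpha+2d}}\ \le\ R(T,d)\ \le\ \tilde O\Big(T^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\Big).\tag{1}$$
They asked whether either bound can be improved. They also asked how the risk depends on $m$, and how a total budget of examples is best divided among tasks.

*Our main result* closes the gap in (1):
$$R(T,d)=T^{-\frac{\alpha}{2\alpha+3d}+o(1)}.$$
For example, when $\alpha=1$ and $d=10$, the exponents in (1) are $1/22$ and $1/552$, and the true exponent is $1/32$. We also solve the budget problem up to constant factors, and find the order of $m$ at which hiding the targets stops mattering. For intermediate, polynomially growing $m$, our bounds do not match (see Section 8).

**Outline.** Section 2 reviews earlier work, and Section 3 defines the estimator. Section 4 states the risk bound and the combinatorial theorem behind it. These are proved in Sections 5 and 6. Section 7 gives lower bounds and the resulting rates, and Section 8 concludes. Three auxiliary lemmas are proved in the supplementary material.

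## 2 Related work

Yang et al. (2013) proved that $d$ examples per task identify the prior, and that $d-1$ need not. To our knowledge, (1) is the best quantitative result in this model.

Recovering a mixing measure from small groups of observations is better understood in special families. These include coin biases (Tian et al., 2017) and finite mixtures (Rabani et al., 2014; Vandermeulen and Scott, 2019). Thresholds with $m=1$ give the current status model (Groeneboom and Wellner, 1992), and one of our lower bounds uses a product of such models. Aliakbarpour et al. (2024) use very short tasks to learn a shared representation rather than a prior.

Two-stage sampling also occurs in distribution regression (Póczos et al., 2013; Szabó et al., 2016; Bachoc et al., 2023). From Póczos et al. we take the technique of averaging over neighborhoods computed from each group's sample, and controlling the error by the mean reciprocal mass of a neighborhood. Their group size must grow. Ours stays fixed, so we replace membership in a small neighborhood by a signed, unbiased estimate of it.

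Such estimates exist because polynomials of degree $d$ span all functions on a class of VC dimension $d$ (Frankl and Pach, 1983; Smolensky, 1997). That fact does not control the coefficients, which govern the variance. Recursive subtraction of competing patterns appears in population recovery (Wigderson and Yehudayoff, 2016), and random orderings appear in short inclusion–exclusion formulas (Goaoc et al., 2015). Both give quasi-polynomial bounds for general set systems. We combine these ideas with one-inclusion graphs (Haussler et al., 1994b) to get the sharp polynomial exponent for VC classes.

## 3 The Version-Space Estimator

Fix an integer $n\ge d$, which acts as an inverse bandwidth. For $s\in\mathcal X^n$, write $h(s)=(h(s_1),\dots,h(s_n))$ and
$$\Phi_s(y)=\pi_0\{h:h(s)=y\},\qquad A_s=\{y\in\{0,1\}^n:\Phi_s(y)>0\}.$$
Thus $\Phi_s(y)$ is the mass of a version space, and $A_s$ has VC dimension at most $d$. The density estimate has the form
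$$\hat f(g)=\frac1T\sum_{t=1}^TU_t(g).$$

**Long tasks ($n\le m$).** Let $S_t$ be the first $n$ points of task $t$, and set
$$U_t(g)=\frac{\mathbf 1\{h_t(S_t)=g(S_t)\}}{\Phi_{S_t}(g(S_t))}.\tag{2}$$

**Short tasks ($n>m$).** Now the numerator of (2) is unavailable, and we rebuild it from conjunctions.

For a nonempty $A\subseteq\{0,1\}^n$, a *conjunction* is a pair $v=(I,z)$ with $I\subseteq[n]$ and $z$ in the projection $A|_I$. Its length is $|v|=|I|$, and its indicator on $A$ is $\mathbf 1_v(y)=\mathbf 1\{y_I=z\}$. We identify $y\in A$ with $([n],y)$. For $F:A\to\mathbb R$ and $\ell\ge d$, let
$$\|F\|_{(\ell)}=\min\Big\{\sum_v|c_v|\ :\ F=\sum_{|v|\le\ell}c_v\mathbf 1_v\text{ on }A\Big\}.$$
This is finite by Lemma 5 below.

Given $g$ and $s$, take $A=A_s$. Let $c_v(g,s)$ be coefficients attaining $\|\mathbf 1_{g(s)}\|_{(d)}$, chosen as a function of $(A_s,g(s))$. Define
$$Q(g,s)=\frac{\|\mathbf 1_{g(s)}\|_{(d)}}{\Phi_s(g(s))},\qquad \bar Q(g)=\mathbb E_{S\sim D^n}Q(g,S).$$
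Call $s$ *good for $g$* if $Q(g,s)\le2\bar Q(g)$. By Markov's inequality, this event has probability $\theta(g)\ge1/2$.

For task $t$, choose a uniformly random $m$-subset $J_t\subseteq[n]$. Form $S_t\in\mathcal X^n$ by placing the task's points at the positions $J_t$ and fresh unlabeled draws from $D$ elsewhere. Set
$$U_t(g)=\frac{\mathbf 1\{S_t\text{ good for }g\}}{\theta(g)\,\Phi_{S_t}(g(S_t))}\sum_{v=(I,z)}c_v(g,S_t)\,\frac{\mathbf 1\{I\subseteq J_t\}}{\mathbb P(I\subseteq J_t)}\,\mathbf 1_v(h_t(S_t)).\tag{3}$$
Only observed labels enter (3).

In both cases, $\hat\pi$ has density proportional to $\max(\hat f,0)$. If this function vanishes almost everywhere, we take $\hat\pi=\pi_0$.

**Assumptions**

- *(A1) VC class.* $\mathcal H$ has VC dimension at most $d$, and $(h,x)\mapsto h(x)$ is jointly measurable.
- *(A2) Hölder density.* $|f(h)-f(g)|\le L\rho(h,g)^\alpha$, where $L>0$ and $0<\alpha\le1$. In particular, $f\le1+L$.
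- *(A3) Known reference.* The estimator may depend on $D$, $\mathcal H$ and $\pi_0$, as in the definition of $R(T,m)$.
- *(A4) Task length.* $m\ge d$.

For every $s$, we have $g(s)\in A_s$ for $\pi_0$-almost every $g$. So the denominators above vanish only on null sets, which we ignore.

## 4 Upper Bound on Risk

The constants $c,C>0$ depend only on $d,\alpha,L$ and may change between lines. The cost of short tasks is measured by
$$W(n)=\max_A\ \sum_{y\in A}\|\mathbf 1_y\|_{(d)},$$
where the maximum is over $A\subseteq\{0,1\}^n$ of VC dimension at most $d$.

**Theorem 1.** *Assume (A1)–(A4). If $n>m$, then*
$$\mathbb E\|\hat\pi-\pi\|_{TV}\le2L\Big(\frac{2d}n\Big)^\alpha+4W(n)\sqrt{\frac{(en/m)^d}{T}}.\tag{4}$$
*If $d\le n\le m$, then*
$$\mathbb E\|\hat\pi-\pi\|_{TV}\le L\Big(\frac{2d}n\Big)^\alpha+\sqrt{\frac{(1+L)(en/d)^d}{T}}.\tag{5}$$

Each summand in $W(n)$ is at least one, so a Hamming ball of radius $d$ shows that $W(n)\ge\binom nd$. Our second theorem says that no class is much worse.

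**Theorem 2.** *There is a constant $C$, depending only on $d$, such that for all $n\ge3$,*
$$W(n)\le n^d\exp\big(C\sqrt{\log n\,\log\log n}\big).$$

## 5 Proof of Theorem 1

Taking the positive part of $\hat f$ does not increase its $L_1(\pi_0)$ error, and normalizing at most doubles it. Total variation is half the $L_1$ distance. Hence
$$\mathbb E\|\hat\pi-\pi\|_{TV}\le\int|\mathbb E\hat f-f|\,d\pi_0+\int\mathbb E|\hat f-\mathbb E\hat f|\,d\pi_0.\tag{6}$$
We first collect some tools, and then bound the two terms.

### 5.1 Technical results

Let $A$ have VC dimension at most $d$. Sauer's (1972) lemma states that $A|_I$ has at most $(et/d)^d$ elements when $|I|=t\ge d$.

Write $z^x$ for $z$ with coordinate $x$ flipped. The *one-inclusion graph* of $A|_I$ joins $z$ and $z^x$ whenever both lie in $A|_I$. We call $x$ the direction of that edge.

**Lemma 3** (Haussler et al., 1994b; Haussler, 1995). *The one-inclusion graph of a finite class of VC dimension at most $d$ has an orientation with all out-degrees at most $d$.*

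The next lemma is a standard consequence (Haussler et al., 1994a). Its proof is in the supplementary material.

**Lemma 4.** *Let $S\sim D^n$ and $g\sim\pi_0$ be independent. Given them, draw $h$ from $\pi_0$ conditioned on $h(S)=g(S)$. Then $\mathbb E\rho(g,h)\le2d/(n+1)$.*

### 5.2 Upper bound on the bias

Suppose $n>m$. The variables $S_t$, $J_t$ and $h_t$ are independent, and $S_t\sim D^n$. Since $\pi\ll\pi_0$, we have $h_t(S_t)\in A_{S_t}$ almost surely. Averaging over $J_t$ therefore turns the sum in (3) into $\mathbf 1\{h_t(S_t)=g(S_t)\}$. Averaging next over $h_t$ gives
$$\mathbb EU_t(g)-f(g)=\mathbb E_S\left[\frac{\mathbf 1\{S\text{ good for }g\}}{\theta(g)\Phi_S(g(S))}\int_{\{h:\,h(S)=g(S)\}}(f(h)-f(g))\,d\pi_0(h)\right].$$
By $\theta(g)\ge1/2$, (A2), Jensen's inequality and Lemma 4,
$$\int|\mathbb E\hat f-f|\,d\pi_0\le2L\,\mathbb E\rho(g,h)^\alpha\le2L(2d/n)^\alpha.$$
For $n\le m$, the same calculation applies without the goodness event and without the factor 2.

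### 5.3 Upper bound on the stochastic error

Suppose $n>m$. For $|I|\le d$,
$$\mathbb P(I\subseteq J_t)\ge p:=\binom md\Big/\binom nd\ge\Big(\frac m{en}\Big)^d.$$
So $\mathbf 1\{I\subseteq J_t\}/\mathbb P(I\subseteq J_t)$ has $L_2$ norm at most $p^{-1/2}$. Minkowski's inequality gives
$$\big(\mathbb E[U_t(g)^2\mid S_t,h_t]\big)^{1/2}\le\frac{\mathbf 1\{S_t\text{ good for }g\}\,Q(g,S_t)}{\theta(g)\sqrt p}\le\frac{4\bar Q(g)}{\sqrt p}.$$
The tasks are independent, so $\mathbb E|\hat f(g)-\mathbb E\hat f(g)|\le4\bar Q(g)/\sqrt{pT}$. The reciprocal masses cancel when we integrate over $g$:
$$\int\bar Q\,d\pi_0=\mathbb E_S\sum_{y\in A_S}\Phi_S(y)\frac{\|\mathbf 1_y\|_{(d)}}{\Phi_S(y)}\le W(n).$$
This proves (4).

For $n\le m$, we have
$$\int\mathbb EU_t(g)^2\,d\pi_0(g)=\mathbb E\frac1{\Phi_{S_t}(h_t(S_t))}\le(1+L)\,\mathbb E|A_{S_t}|\le(1+L)(en/d)^d.$$
The Cauchy–Schwarz inequality and (6) now give (5). $\square$

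## 6 Proof of Theorem 2

Fix $A\subseteq\{0,1\}^n$ of VC dimension at most $d$. If $n\le d$, the sum defining $W(n)$ is at most $2^n\le n^d$, so assume $n>d$. Orient the graph of every $A|_I$ as in Lemma 3. In this section, constants depend only on $d$. Let $H_n=\sum_{i\le n}1/i$.

We will represent the members of $A$ cheaply using conjunctions of length $n^{o(1)}$. The following lemma, proved in the supplementary material, then reduces the length to $d$.

**Lemma 5.** *For every $F:A\to\mathbb R$ and $\ell\ge d$, we have $\|F\|_{(d)}\le C_0\,\ell^{2d}\|F\|_{(\ell)}$, where $C_0=(4d+4)^d$.*

### 6.1 A random descent

From a conjunction $(I,z)$ of length $t>d$, choose $x\in I$ uniformly among the coordinates that are not directions of out-edges of $z$. There are at least $t-d$ of these. Delete $x$, and repeat until the length is $d$.

If $z^x\in A|_I$, we say that this step *absorbs* $(I,z^x)$. In that case the edge is oriented from $z^x$ to $z$. If a descent starts at $u$, ends at $u^*$, and absorbs $v_1,\dots,v_j$, then
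$$\mathbf 1_u=\mathbf 1_{u^*}-\sum_{i=1}^j\mathbf 1_{v_i}\quad\text{on }A.\tag{7}$$

Let $P(u,v)$ be the probability that the descent from $u$ absorbs $v$. Put $a_t=1/\binom{n-d}{t-d}$. For $|v|=t>d$, define
$$\omega(v)=\frac{a_t}{t-d},\qquad\Omega=\sum_{|v|>d}\omega(v).$$

**Lemma 6.** *For $d<s\le n$ and $|v|>d$,*
$$\sum_{|u|=s}a_sP(u,v)\le d\,\omega(v).\tag{8}$$
*Moreover,*
$$\sum_{|u|>d}\omega(u)P(u,v)\le dH_n\,\omega(v),\qquad \Omega\le e^d\binom ndH_n.\tag{9}$$

**Proof.** Start mass $a_s$ at each conjunction of length $s$, and move it according to the transition probabilities. We claim that the mass passing through any conjunction of length $t\le s$ is at most $a_t$.

Assume this for some $t>d$, and fix $(I,z)$ of length $t-1$. For each of the $n-t+1$ coordinates $x\notin I$, at most one extension of $z$ to $I\cup\{x\}$ can move to $(I,z)$. Indeed, if both extensions exist, the tail of the edge between them cannot delete $x$. Each move has probability at most $1/(t-d)$. So the incoming mass is at most
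$$a_t\frac{n-t+1}{t-d}=a_{t-1},$$
which proves the claim.

A conjunction $v$ of length $t$ can be absorbed only by a step from the head of one of its at most $d$ out-edges. Each such step carries mass at most $a_t/(t-d)$. This proves (8). Dividing by $s-d$ and summing over $s$ gives the first part of (9).

Finally, use Sauer's lemma, the identity $\binom nta_t=\binom nd/\binom td$, and $\binom td\ge(t/d)^d$:
$$\Omega\le\sum_{t>d}\binom nt\Big(\frac{et}d\Big)^d\frac{a_t}{t-d}\le e^d\binom ndH_n.\qquad\square$$

### 6.2 Pruning the expensive terms

Iterating (7) directly could lose a factor $dH_n$ in each round. We avoid this by removing its $k$ most expensive terms, at the price of $k$ extra coordinates.

Fix an integer $k\ge1$ and $q\in(0,1)$. For $r\ge0$, write
$$w_r(u)=\|\mathbf 1_u\|_{(d+rk)}.$$

**Lemma 7.** *For every $u$ with $|u|>d$,*
$$w_{r+1}(u)^q\le1+k^{q-1}\sum_vP(u,v)\,w_r(v)^q.\tag{10}$$

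**Proof.** Fix a realization of the descent. Order the absorbed conjunctions so that $b_i=w_r(v_i)$ is nonincreasing. Each $v_i$ disagrees with $u$ at the coordinate $x_i$ whose deletion absorbed it.

Let $\chi(y)$ be the indicator that $y$ agrees with $u$ at $x_i$ for all $i\le\min(k,j)$. Then $\chi\mathbf 1_u=\mathbf 1_u$, and $\chi\mathbf 1_{v_i}=0$ for $i\le\min(k,j)$. Multiplication by $\chi$ either annihilates a conjunction or lengthens it by at most $k$. Multiplying (7) by $\chi$ therefore gives
$$w_{r+1}(u)\le1+\sum_{i>k}b_i.$$

The next step is Stechkin's inequality (see DeVore, 1998). Let $B=\sum_ib_i^q$. For $i>k$ we have $b_i^q\le B/k$, and so
$$\sum_{i>k}b_i\le(B/k)^{(1-q)/q}B=(k^{q-1}B)^{1/q}.$$
Since $(a+b)^q\le a^q+b^q$, we get $w_{r+1}(u)^q\le1+k^{q-1}B$. Taking the expectation over the descent proves (10). $\square$

### 6.3 Putting the pieces together

Let $0<\varepsilon\le1$, and choose
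$$q=\frac1{1+\varepsilon},\qquad k=\big\lceil(2dH_n)^{1/(1-q)}\big\rceil\le2(2dH_n)^{2/\varepsilon}.$$
Then $k^{q-1}\le1/(2dH_n)$. Set $Z_r=\sum_{|v|>d}\omega(v)w_r(v)^q$. By (9) and (10),
$$Z_{r+1}\le\Omega+\tfrac12Z_r.$$
Lemma 5 with $\ell=n$ gives $Z_0\le C_0n^{2d}\Omega$. Hence $Z_r\le3\Omega$ for $r=\lceil\log_2(C_0n^{2d})\rceil$.

Now sum (10) over $y\in A$, and use (8) with $s=n$ and $a_n=1$:
$$\sum_{y\in A}w_{r+1}(y)^q\le|A|+\frac{Z_r}{2H_n}\le\Big(\frac{en}d\Big)^d+\frac32e^d\binom nd\le Cn^d.$$
Since $q<1$, it follows that $\sum_yw_{r+1}(y)\le(Cn^d)^{1+\varepsilon}$. Lemma 5 with $\ell=d+(r+1)k$ then yields
$$\sum_{y\in A}\|\mathbf 1_y\|_{(d)}\le n^{d+d\varepsilon}(C\log n)^{C/\varepsilon}.$$
Taking $\varepsilon=\sqrt{\log\log n/\log n}$ proves Theorem 2. $\square$

## 7 Lower Bounds and Optimal Rates

For the budget problem, we let the learner make $N$ adaptive requests. Each request returns a fresh random labeled example from an old or new task of its choice. Let $R^*(N)$ be the corresponding minimax risk.

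**Theorem 8.** *For $T\ge3$ and $m,N\ge1$,*
$$R(T,m)\ge c\,\big(Tm^{2d}\log^d(Tm)\big)^{-\frac\alpha{2\alpha+3d}},\tag{11}$$
$$R(T,m)\ge c\,\Big((Tm)^{-\frac\alpha{2\alpha+d+1}}+T^{-\frac\alpha{2\alpha+d}}\Big),\tag{12}$$
$$R^*(N)\ge c\,N^{-\frac\alpha{2\alpha+d+1}}.\tag{13}$$
*The lower bound $cT^{-\alpha/(2\alpha+d)}$ holds even if the targets are observed.*

We use two constructions of a common form. The class is finite, $\pi_0$ is uniform, and distinct concepts are at distance at least $\gamma$. The class is split into $K$ blocks of equal size. The function $\psi_j$ takes values $\pm1$ on block $j$, vanishes elsewhere, and has mean zero. For $\sigma\in\{\pm1\}^K$, let $\pi_\sigma$ have density
$$f_\sigma=1+\delta\sum_j\sigma_j\psi_j,\qquad\delta=\tfrac12\min(L,1)\gamma^\alpha.$$
These densities satisfy (A2) and are at least $1/2$. Let $\mathbb P_\sigma$ be the law of the data, and let $\sigma^j$ be $\sigma$ with sign $j$ flipped. The following form of Assouad's lemma (see Tsybakov, 2009) is proved in the supplementary material.

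**Lemma 9.** *Let $\bar\kappa$ be the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})$ over $\sigma$ and $j$. If $\bar\kappa\le1/2$, then every estimator has risk at least $\delta/8$ for some $\sigma$.*

### 7.1 Proof of (11)

Let $M$ be even, and let $D$ be uniform on $[d]\times[M]$. For $a\in[M]^d$, define $h_a(i,x)=\mathbf 1\{x\le a_i\}$. This class has VC dimension $d$, and we may take $\gamma=1/(dM)$. For $j\in[M/2]^d$, set
$$\psi_j(a)=\prod_{i=1}^d\big(\mathbf 1\{a_i=2j_i\}-\mathbf 1\{a_i=2j_i-1\}\big),$$
so that $K=(M/2)^d$.

The points of one task cut each axis into intervals. Its labels reveal exactly which of the resulting boxes $V$ contains $a$. An interval splits at most two of the pairs $\{2l-1,2l\}$, so
$$\sum_j\Big(\sum_{a\in V}\psi_j(a)\Big)^2\le2^d.$$
Moreover,
$$|\pi_\sigma(V)-\pi_{\sigma^j}(V)|=2\delta M^{-d}\Big|\sum_{a\in V}\psi_j(a)\Big|,\qquad \pi_{\sigma^j}(V)\ge\tfrac12|V|M^{-d}.$$
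Bounding the Kullback–Leibler divergence of each task by its chi-square divergence gives
$$\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le8T\delta^2\,2^dM^{-d}\ \mathbb E\sum_V\frac1{|V|}.$$

The last sum is a product over axes. Given the number of points on each axis, the factors are independent. On one axis, the intervals have the form $[x,x')$, with endpoints among $1$, $M+1$ and at most $m$ uniform points. For any two of these endpoints,
$$\mathbb E\frac{\mathbf 1\{x\ne x'\}}{|x-x'|}\le\frac{2H_M}M.$$
Each factor thus has expectation at most $\binom{m+2}2\,2H_M/M\le9m^2H_M/M$. Dividing by $K$, we obtain
$$\bar\kappa\le8T\delta^2(36m^2H_M)^dM^{-3d}.\tag{14}$$

Let $M$ be the least even integer above $C(Tm^{2d}\log^d(Tm))^{1/(2\alpha+3d)}$. Since $\delta\le M^{-\alpha}/2$, a large enough $C$ gives $\bar\kappa\le1/2$. Lemma 9 proves (11). $\square$

### 7.2 Proof of (12) and (13)

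Let $D$ be uniform on $\{0,\dots,d\}\times[M]$, and put $\gamma=1/((d+1)M)$. For $a\in[M]^d$ and $b\in\{0,1\}$, the concept $h_{a,b}$ equals $1$ at $(i,a_i)$ for $i=1,\dots,d$. It equals $b$ at $(0,a_1)$, and $0$ elsewhere.

Rows $0$ and $1$ together contain no shattered pair. Points in different columns cannot both be labeled $1$, and a label $1$ at $(0,x)$ forces a label $1$ at $(1,x)$. No other row contains a shattered pair, so the VC dimension is at most $d$. The blocks are the $K=M^d$ pairs $\{h_{a,0},h_{a,1}\}$, with $\psi_a(h_{a,b})=2b-1$.

Suppose the learner makes at most $N$ requests from at most $T$ tasks. Reveal the index $a$ of each task when it is opened, which can only help. A request then reveals $b$ with probability $\gamma$, whatever the history. Otherwise it carries no information about $b$ or $\sigma$.

Let $N_a$ count the tasks with index $a$ whose bit is revealed. Then $\sum_a\mathbb E_\sigma N_a\le\min(\gamma N,T)$. By the chain rule,
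$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^a})=\delta\log\frac{1+\delta}{1-\delta}\ \mathbb E_\sigma N_a\le4\delta^2\,\mathbb E_\sigma N_a.$$
Hence
$$\bar\kappa\le\min\big(NM^{-2\alpha-d-1},\ TM^{-2\alpha-d}\big).$$
Take $M=\lceil\min\{(2N)^{1/(2\alpha+d+1)},(2T)^{1/(2\alpha+d)}\}\rceil$ and apply Lemma 9. Setting $N=Tm$ gives (12), and setting $T=N$ gives (13). If the targets are observed, the bound $\sum_aN_a\le T$ still holds, which gives the last assertion. $\square$

### 7.3 The rates

**Corollary 10.**

*(a) Short tasks. If $m\ge d$ is fixed, or more generally $d\le m=T^{o(1)}$, then*
$$R(T,m)=T^{-\frac\alpha{2\alpha+3d}+o(1)}.$$
*For every $m\ge d$ and $T\ge3$, the upper bound is $T^{-\alpha/(2\alpha+3d)}\exp(C\sqrt{\log T\log\log T})$.*

*(b) Long tasks. For $m=m(T)\ge d$, the rate for observed targets, $R(T,m)=\Theta(T^{-\alpha/(2\alpha+d)})$, holds if and only if $m=\Omega(T^{1/(2\alpha+d)})$.*

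*(c) Fixed budget. We have $R^*(N)=\Theta(N^{-\alpha/(2\alpha+d+1)})$. This rate is attained without adaptivity, by tasks of a common length $m\asymp N^{1/(2\alpha+d+1)}$.*

**Proof.** The lower bounds are those of Theorem 8.

For (a), keep $d$ examples from each task. Apply (4) and Theorem 2 with $n=\max\{d+2,\lceil T^{1/(2\alpha+3d)}\rceil\}$.

For (b), apply (5) with $n\le m$ of order $T^{1/(2\alpha+d)}$. Conversely, the first term of (12) is $O(T^{-\alpha/(2\alpha+d)})$ only if $m=\Omega(T^{1/(2\alpha+d)})$.

For (c) and large $N$, apply (5) with $n=m=\lceil N^{1/(2\alpha+d+1)}\rceil$ and $T=\lfloor N/m\rfloor$. $\square$

The length in (c) is essentially forced. Suppose a common length $m$ attains the optimal rate with $Tm\le N$. Then (12) requires $m\le CN^{1/(2\alpha+d+1)}$, while (11) requires $m\ge cN^{1/(2\alpha+d+1)}/\log N$.

**Remark (label noise).** Part (a) is unchanged if labels are flipped independently with a known probability $\eta<1/2$, apart from constants depending on $\eta$. In (3), replace each factor $\mathbf 1\{h_t(x)=z\}$ by $(\mathbf 1\{Y=z\}-\eta)/(1-2\eta)$, where $Y$ is the noisy label. This preserves the mean. A conjunction has at most $d$ factors, so the stochastic bound grows by at most $(1-2\eta)^{-d}$. The lower bound persists because noise can be simulated.

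**Remark (arbitrary priors).** Let $D$ be uniform on $n$ points, and drop (A2). A task with $d$ examples contains any given set of at most $d$ points with probability at least $n^{-d}$. Inverse probability weighting therefore estimates each $\pi(\{h\})$ without bias, with standard deviation at most $\|\mathbf 1_h\|_{(d)}\sqrt{n^d/T}$. By Theorem 2, $n^{3d+o(1)}/\epsilon^2$ tasks suffice to learn every prior to expected error $\epsilon$. This is tight for $\epsilon\le1/32$, by (14) and Lemma 9 with $\delta=16\epsilon$ and $n=dM$.

## 8 Discussion and Conclusion

With a fixed number $m\ge d$ of examples per task, learning a smooth prior over a VC class has the worst-case exponent of density estimation in dimension $3d$. Observing the targets reduces that dimension to $d$. Counting examples and allocating them optimally makes it $d+1$.

Several questions remain. First, let $m=T^\beta$ with $0<\beta<1/(2\alpha+d)$. Here Theorems 1, 2 and 8 give
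$$T^{-\alpha\frac{1+2d\beta}{2\alpha+3d}-o(1)}\le R(T,m)\le T^{-\alpha\max\left\{\beta,\ \frac{1+d\beta}{2\alpha+3d}\right\}+o(1)}.$$
The exponents agree at both ends of this range, and we have not closed the gap inside it. Second, we do not know whether the subpolynomial factor in Theorem 2 can be removed. Finally, our estimator uses $D$ and $\pi_0$, and we have not addressed its computational cost.

## References

- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N. and Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.
- Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
- Baxter, J. (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning* 28.
- DeVore, R. (1998). Nonlinear approximation. *Acta Numerica* 7.
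- Frankl, P. and Pach, J. (1983). On the number of sets in a null $t$-design. *European J. Combin.* 4.
- Goaoc, X., Matoušek, J., Paták, P., Safernová, Z. and Tancer, M. (2015). Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.* 24.
- Groeneboom, P. and Wellner, J. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Haussler, D., Kearns, M. and Schapire, R. (1994a). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.
- Haussler, D., Littlestone, N. and Warmuth, M. (1994b). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.
- Póczos, B., Rinaldo, A., Singh, A. and Wasserman, L. (2013). Distribution-free distribution regression. *AISTATS*.
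- Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.
- Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory A* 13.
- Smolensky, R. (1997). Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6.
- Szabó, Z., Sriperumbudur, B., Póczos, B. and Gretton, A. (2016). Learning theory for distribution regression. *JMLR* 17.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. *Machine Learning* 102.
- Yang, L., Hanneke, S. and Carbonell, J. (2013). A theory of transfer learning with applications to active learning. *Machine Learning* 90.
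- Yang, L., Hanneke, S. and Carbonell, J. (2018). Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *Theoret. Comput. Sci.* 716. Preliminary version in *ALT* 2015.

## Supplementary material

### Proof of Lemma 4

Append an independent point $X\sim D$ to $S$, obtaining $S'$. Given $S$ and their common labeling of it, $g$ and $h$ are independent draws from the same version space. Hence
$$\mathbb E\rho(g,h)=\mathbb P(g(X)\ne h(X))=\mathbb E\sum_{\{y,y'\}}\frac{2\Phi_{S'}(y)\Phi_{S'}(y')}{\Phi_{S'}(y)+\Phi_{S'}(y')},$$
where the sum is over the edges of $A_{S'}$ in direction $n+1$. By exchangeability, this is $1/(n+1)$ times the expected sum over all edges.

Orient the edges by Lemma 3. Each summand is at most twice the mass of the tail of its edge. The sum over all edges is therefore at most $2d$. $\square$

### Proof of Lemma 5

It suffices to bound $\|\mathbf 1_v\|_{(d)}$ for a conjunction of length $s$ with $d<s\le\ell$.

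*Reduction to length $2d$.* Let $|I|=t>2d$ and $G:A|_I\to\mathbb R$. For $x\in I$, put $G_x(z)=G(z^x)$ if $z$ has an out-edge in direction $x$, and $G_x(z)=G(z)$ otherwise. The function $G_x$ takes equal values at the two ends of every edge in direction $x$. So it depends only on the coordinates $I\setminus\{x\}$. Moreover,
$$\frac1t\sum_{x\in I}G_x=G-\frac1t\Delta G,\qquad\text{where}\quad\Delta G(z)=\sum_{z\to z'}\big(G(z)-G(z')\big).$$
By Lemma 3, $\|\Delta G\|_\infty\le2d\|G\|_\infty$. A Neumann series shows that $\mathrm{Id}-\Delta/t$ has an inverse of norm at most $t/(t-2d)$.

Thus every function on $A|_I$ bounded by $1$ is an average of functions of $t-1$ coordinates, each bounded by $t/(t-2d)$. If $s>2d$, iteration writes $\mathbf 1_v$ as an average of functions of $2d$ coordinates, each bounded by
$$\prod_{t=2d+1}^s\frac t{t-2d}=\binom s{2d}.$$
Each of these functions is a combination of at most $4^d$ conjunctions, with its values as coefficients. Hence $\|\mathbf 1_v\|_{(2d)}\le4^ds^{2d}$. This bound is immediate when $s\le2d$.

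*Reduction to length $d$.* Let $(I,z)$ have length $t>d$. Choose $d+1$ coordinates of $I$, and a pattern on them that $A$ does not realize. Flip the coordinates where $z$ differs from that pattern, one at a time, using
$$\mathbf 1_{(I,z)}=\mathbf 1_{(I\setminus\{x\},\,z_{I\setminus\{x\}})}-\mathbf 1_{(I,z^x)}.$$
Here an unrealized pattern has indicator zero. After at most $d+1$ flips, the remaining term of length $t$ vanishes. So $\mathbf 1_{(I,z)}$ is a signed sum of at most $d+1$ conjunctions of length $t-1$.

Applying this at most $d$ times gives $\|\mathbf 1_v\|_{(d)}\le(d+1)^d4^ds^{2d}$. $\square$

### Proof of Lemma 9

Given $\hat\pi$, let $\hat\sigma_j$ be the sign whose prior is closer to $\hat\pi$ in $\ell_1$ on block $j$. The two candidates differ there by $2\delta/K$. Therefore
$$\|\hat\pi-\pi_\sigma\|_{TV}\ge\frac\delta{2K}\sum_j\mathbf 1\{\hat\sigma_j\ne\sigma_j\}.$$
Every test between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ has average error at least $\frac12(1-\|\mathbb P_\sigma-\mathbb P_{\sigma^j}\|_{TV})$. Average over $\sigma$ and $j$, and apply the inequalities of Pinsker and Jensen. The average risk is at least
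$$\frac\delta4\Big(1-\sqrt{\bar\kappa/2}\Big)\ge\frac\delta8.\qquad\square$$
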